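# Stochastic Average Gradient for Finite-Sum Optimization with Markovian Sampling: The Hitting Time Is Additive

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent uniform sampling, the stochastic average gradient method (SAG) minimizes a sum of $N$ smooth convex functions with condition number $\kappa$ in $\mathcal O((N+\kappa)\log(1/\epsilon))$ iterations. When the indices follow a Markov chain, as in random-walk learning on a network, existing analyses treat the stored gradients as delayed gradients. The condition number is then multiplied by the hitting time $t_{\rm hit}\ge N$. We prove that unmodified SAG needs only $\mathcal O((t_{\rm hit}+\tau\kappa)\log(1/\epsilon))$ iterations on every ergodic chain, where $\tau$ is the uniform mixing time. The chain may be non-reversible, and its stationary distribution may be non-uniform and unknown. The proof uses an energy function with correction terms built from hitting times. We show that both the step-size and the rate are optimal for SAG in the worst case, up to absolute constants. An accelerated variant matches a lower bound for all linear-span methods up to logarithmic factors.

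## 1 Introduction

Training a model on distributed data usually amounts to minimizing a function
$$f(x)=\sum_{i=1}^N f_i(x),\tag{1}$$
where $f_i$ is the loss on the $i$-th example or device. The stochastic average gradient method [1, 2] stores the last gradient $h_i^t$ that it has seen for each component, and moves along their sum:
$$x_{t+1}=x_t-\alpha\sum_{i=1}^N h_i^t,\qquad h_i^{t+1}=\begin{cases}\nabla f_i(x_{t+1})&\text{if } i=I_{t+1},\\ h_i^t&\text{otherwise.}\end{cases}\tag{2}$$
Suppose the $f_i$ are convex and $L$-smooth and $f$ is $\mu$-strongly convex, and put $\kappa=NL/\mu$. For independent uniform indices, SAG has complexity $\mathcal O((N+\kappa)\log(1/\epsilon))$. Its advantage over gradient descent is that $N$ and $\kappa$ are added and not multiplied.

Independent indices are not always available. In decentralized learning, for example, the model is passed from a device to one of its neighbors [3]. We therefore let $(I_t)_{t\ge0}$ be a Markov chain on $[N]$ with kernel $P$ and stationary distribution $\pi$. Write $H(z,i):=\mathbb E[\min\{t\ge1:I_t=i\}\mid I_0=z]$. The hitting time and the uniform mixing time are
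$$t_{\rm hit}:=\max_{z,i}H(z,i),\qquad \tau:=\min\Big\{t\ge1:\ \max_{z,i}\Big|\frac{P^t(z,i)}{\pi_i}-1\Big|\le\frac12\Big\}.\tag{3}$$
Since $H(i,i)=1/\pi_i$, we always have $t_{\rm hit}\ge N$. The mixing time can be far smaller, and is $\mathcal O(\log N)$ on an expander. When $f_i$ is $L_i$-smooth, we set
$$\mathcal L:=\max_i\frac{L_i}{\pi_i},\qquad \kappa:=\frac{\mathcal L}{\mu},$$
which agrees with the definition above in the uniform case.

The existing guarantees for SAG on a Markov chain [4, 5] rest on bounds on the age of the stored gradients. In the uniform, strongly convex case, this approach gives a complexity of order $t_{\rm hit}\kappa$ at best. That is no better than gradient descent, however quickly the chain mixes. To our knowledge, it has been open whether SAG keeps an additive complexity under Markovian sampling. We show that it does:

- On every ergodic chain, SAG converges with step-size $\alpha=1/(400\tau\mathcal L)$ and has complexity $\mathcal O((t_{\rm hit}+\tau\kappa)\log(1/\epsilon))$. On regular expanders, this replaces $N\kappa$ by $N+\kappa\log N$.
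- On a reversible chain with two communities, SAG has no linear rate in expectation once $\alpha\ge4/(\tau\mathcal L)$. On the same chain, no constant step-size improves our rate by more than an absolute factor.
- A proximal-point outer loop gives complexity $\widetilde{\mathcal O}(\Theta+\sqrt{\Theta\tau\kappa})$, where $\Theta:=t_{\rm hit}+3\tau$. This is optimal in the worst case among linear-span methods, up to logarithmic factors.

The improvement is largest when $\tau\ll t_{\rm hit}$. Every lazy reversible chain has $\tau\le\lceil2t_{\rm hit}\rceil$ (Appendix A), so for these chains our bound is never of larger order than $t_{\rm hit}\kappa$. For nearly periodic chains, $\tau$ can exceed $t_{\rm hit}$, and delay bounds remain preferable. We treat smooth unconstrained problems and do not optimize the constants.

## 2 Related work

Schmidt, Le Roux and Bach [2] prove the contraction factor $1-\min\{1/(16\kappa),1/(8N)\}$ for independent uniform sampling, by a computer-aided argument. Later work enlarges the admissible step-size [6] and adds a proximal term [7]. These proofs use independence at every iteration.

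A second line of work views (2) as a method with delays. If no stored gradient is older than $B$ iterations, the complexity is $\mathcal O(B\kappa\log(1/\epsilon))$ [8]. Even [4] studies SAG on a Markov chain under the name MC-SAG. For smooth non-convex objectives, he obtains a rate proportional to $t_{\rm hit}$, up to a logarithm. His lower bounds concentrate the curvature on two components, so they do not conflict with bounds in terms of the individual constants $L_i$. Zhu, Heath and Mitra [5] combine concentration bounds on the delays with a Lyapunov function for delayed gradients, and cover independent, cyclic and Markovian sampling.

An argument that uses only the size of the delays also applies to the cyclic order. There, the usable step-size is observed to be about $N$ times smaller than under random sampling [2]. An additive bound must therefore use more about the chain.

Other methods have been designed for dependent samples. These include stochastic gradient methods with mixing-time guarantees [9, 10, 11], token algorithms [12, 13], and surrogate minimization under recurrent sampling [14]. If the chain is known, one can also thin it and pass the reweighted samples to a two-loop method such as SVRG [15]. Our subject is the single-loop iteration (2), which uses every sample and no importance weights.

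Our proof draws on several known techniques. Recursions for the total error of a gradient table appear in [16] and, for history-dependent probabilities with a positive lower bound, in [17, Lemma 3]. We need such a recursion when most sampling probabilities are zero. We represent the table by affine minorants, as in MISO [18], and use an energy of heavy-ball type [19]. Correcting a Lyapunov function through a Poisson equation is classical in stochastic approximation [20]. The identities relating hitting times to the fundamental matrix are also standard [21]. The new ingredient is the choice of three correction terms, which together lose only one factor of $\tau$ and no factor of $N$.

## 3 Algorithm

We analyze (2) without modification. This section explains how we view the iteration and constructs the weights used in the analysis.

### 3.1 High level ideas

Write $g_i^t:=\nabla f_i(x_t)$ and $v_t:=x_{t+1}-x_t$. Let $\ell_i^t$ be the tangent plane of $f_i$ at the point where $h_i^t$ was computed. The gap $f_i(x_t)-\ell_i^t(x_t)$ measures how stale the entry is.

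Suppose first that indices are independent with probabilities $p_i$. Regard $\|v_t\|^2/(2\alpha)$ as a kinetic energy and the $p$-weighted sum of gaps as a potential energy. Moving to $x_{t+1}$ raises the potential energy by at most $\sum_ip_i\langle v_t,g_i^{t+1}-h_i^t\rangle$. To first order, refreshing an entry lowers the expected kinetic energy by exactly this amount. The refresh also erases one gap, so energy is dissipated.

On a Markov chain, entry $i$ is refreshed with probability $P(I_t,i)$, and the cancellation fails. We restore it with a correction that weights each entry by how soon the chain will reach it. These weights can be chosen nonnegative. Convexity then turns the main error term of the correction into further dissipation. Two more corrections handle the correlation between nearby refreshes.

### 3.2 Explicit form of the weights

Define
$$\frac1{p_i}:=3\tau+\sum_z\pi_zH(z,i),\qquad W(z,i):=\frac1{p_i}-H(z,i),\qquad w_i(z):=p_iW(z,i).\tag{4}$$
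The numbers $p_i$ are effective refresh rates and need not sum to one. Let $P_i$ be the kernel killed at $i$, that is, $(P_i\phi)(z):=\sum_{j\ne i}P(z,j)\phi(j)$. Put
$$\omega_i:=5w_i-\frac1\tau\sum_{s=0}^{\tau-1}P_i^sw_i.$$
The following lemma contains everything that the upper bound uses about the chain. It is proved in Appendix A.

**Lemma 1.** *Let $P$ be irreducible and aperiodic. For all $z,i\in[N]$:*

(a) $W(z,i)\ge\tau$, *and* $\sum_j\pi_jW(z,j)=\sum_j\pi_jW(j,i)=3\tau$.

(b) $\sum_j\pi_jW(z,j)W(j,i)\le12\tau\,W(z,i)$.

(c) $1/\Theta\le p_i\le1/(3\tau)$, $\ \pi_i\le4\tau p_i$, *and* $\tau p_i\le w_i(z)\le1-p_i$.

(d) $P_iw_i=w_i+p_i-P(\cdot,i)$.

(e) $0\le\omega_i\le5w_i$, *and* $P_i\omega_i\ge\omega_i+w_i/\tau-5P(\cdot,i)$.

### 3.3 Implementation details

The weights (4) are never computed. On a network, device $i$ keeps $h_i^t$, and the message passed along the walk consists of $x_t$ and $\sum_ih_i^t$. One iteration costs one gradient, one message, and $\mathcal O(d)$ further operations in dimension $d$. Choosing the step-size requires only an upper bound on $\tau\mathcal L$.

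## 4 Theory

We work under the following assumptions. Nothing depends on the dimension, so the domain may be $\mathbb R^d$ or $\ell_2$.

**Assumption 1.** (Smoothness and convexity) Each $f_i$ is convex with $L_i$-Lipschitz gradient, where $L_i>0$.

**Assumption 2.** (Growth) The function $f$ has a minimizer $x^*$, and $f(x)-f(x^*)\ge\frac\mu2\|x-x^*\|^2$ for all $x$, for some $\mu\ge0$.

**Assumption 3.** (Ergodicity) The chain is irreducible and aperiodic. Its initial state is arbitrary.

**Assumption 4.** (Initialization) Each $h_i^0$ is the slope of an affine function $\ell_i^0\le f_i$.

Assumption 4 always holds for $h_i^0=\nabla f_i(x_0)$, and it holds for $h_i^0=0$ when $f_i$ is bounded below. Whenever entry $i$ is refreshed, $\ell_i$ becomes the new tangent plane, so $\ell_i^t\le f_i$ at all times.

Let $\mathbb E_t$ denote expectation given $I_0,\dots,I_t$. These indices determine $x_{t+1}$, and hence all of the following nonnegative quantities:
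$$\begin{aligned}
u_i&:=(f_i-\ell_i^t)(x_t), & a_i&:=\|g_i^t-h_i^t\|, & c_i&:=\langle v_t,g_i^{t+1}-g_i^t\rangle,\\
e_i&:=(f_i-\ell_i^t)(x_{t+1}), & b_i&:=\|g_i^{t+1}-h_i^t\|, & q_i&:=P(I_t,i).
\end{aligned}$$
We suppress their time index when it is $t$, and write $w_i,\omega_i$ for $w_i(I_t),\omega_i(I_t)$. Set $\chi:=\alpha\tau\mathcal L$ and
$$K_t:=\frac{\|v_t\|^2}{2\alpha},\qquad U_t:=\sum_ip_iu_i,\qquad E_t:=\sum_ip_ie_i,\qquad D_t:=\sum_ip_iq_ie_i+\sum_iw_ic_i.$$
The quantity $D_t$ is the dissipation. Complete proofs for this section are in Appendix B.

The first correction restores the cancellation described in Section 3.1.

**Lemma 2.** *Let $A_t:=K_t+U_t-\sum_iw_i\langle v_t,g_i^t-h_i^t\rangle$. Then*
$$\mathbb E_tA_{t+1}\le A_t-(1-4\chi)D_t+\alpha X_t,\qquad X_t:=\sum_{j,i}q_j\,w_i(j)\,b_jb_i.$$

The term $X_t$ couples the next refresh with those that follow it shortly. A direct bound by $D_t$ is not available, because $q_i$ may vanish for most $i$. We use two more functionals.

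**Lemma 3.** *Let*
$$Q_t:=\sum_{j,i}w_j\,w_i(j)\,a_ja_i,\qquad S_t:=\sum_i\omega_i\frac{p_i}{\pi_i}a_i^2,\qquad Y_t:=\sum_iw_i\frac{p_i}{\pi_i}b_i^2.$$
*Then*
$$\mathbb E_tQ_{t+1}\le Q_t-X_t+5Y_t+6\tau\mathcal LD_t,\qquad \mathbb E_tS_{t+1}\ge S_t+\frac{Y_t}{2\tau}-19\mathcal LD_t.$$

*Proof outline.* Lemma 1(d) replaces $q_j$ by the effective rate $p_j$ in $X_t$. Parts (a) and (b) bound the resulting quadratic forms. Part (e) then controls $Y_t$. Changes of the residuals caused by the move are charged to $\sum_iw_ic_i$, using cocoercivity. ∎

A linear combination eliminates both $X_t$ and $Y_t$.

**Proposition 1.** *If $\chi\le1/400$, then $\mathcal E_t:=A_t+\alpha Q_t-10\alpha\tau S_t$ satisfies*
$$\tfrac12(K_t+U_t)\le\mathcal E_t\le\tfrac32(K_t+U_t),\qquad \mathbb E_t\mathcal E_{t+1}\le\mathcal E_t-\tfrac12D_t.$$

It remains to relate the dissipation to the sub-optimality $\delta_t:=f(x_t)-f(x^*)$.

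**Lemma 4.** *Let $R_t:=\|x_t-x^*\|^2/(2\alpha)$, $M_t:=\delta_t-\sum_iu_i$ and $F_t:=\sum_iw_iu_i$. Then*
$$\begin{aligned}
R_{t+1}&\le R_t-\delta_{t+1}+\Theta E_t,\\
\mathbb E_tM_{t+1}&\le M_t-2K_t+\Theta D_t,\\
\mathbb E_tF_{t+1}&\ge F_t+\tfrac12E_t-6\chi K_t-\Theta D_t.
\end{aligned}$$

Together these recursions give the main result.

**Theorem 1.** *Suppose Assumptions 1–4 hold and $0<\alpha\le1/(400\tau\mathcal L)$. Put*
$$C_0:=\frac{\|x_0-x^*\|^2}{2\alpha\Theta}+\delta_0+15\Theta(K_0+U_0).$$
*For every $T\ge1$, the average $\bar x_T:=\frac1T\sum_{t=1}^Tx_t$ of the iterates (2) satisfies*
$$\mathbb Ef(\bar x_T)-f(x^*)\le\frac{\Theta C_0}{T}.$$
*If $\mu>0$, then also*
$$\mathbb E\delta_T\le C_0(1+\rho)^{-T},\qquad \frac1\rho:=30\Theta+\frac1{\alpha\mu}.$$

*Proof outline.* The function $V_t:=R_t/\Theta+M_t-4F_t+10\Theta\mathcal E_t$ dominates $\delta_t$. Its expected decrease is at least $\delta_{t+1}/\Theta+E_t+K_t$. When $\mu>0$, this decrease is at least $\rho\,\mathbb E_tV_{t+1}$. ∎

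**Corollary 1.** *If $\mu>0$ and $\alpha=1/(400\tau\mathcal L)$, then $1/\rho\le30t_{\rm hit}+490\tau\kappa$. Hence $\mathbb E\delta_T\le\epsilon$ after*
$$\mathcal O\big((t_{\rm hit}+\tau\kappa)\log(C_0/\epsilon)\big)$$
*iterations. If the $\ell_i^0$ are the tangent planes at $x_0$, then $C_0\le(135\kappa+\Theta)\delta_0$.*

The table compares the bounds for lazy random walks with equal $L_i$, using standard estimates [21, 22]. Constants and the final logarithm are omitted.

| Graph | $t_{\rm hit}$ | $\tau$ | Delay-based bound | Corollary 1 |
|---|---|---|---|---|
| Regular expander | $N$ | $\log N$ | $N\kappa$ | $N+\kappa\log N$ |
| Hypercube | $N$ | $\log N\log\log N$ | $N\kappa$ | $N+\kappa\log N\log\log N$ |
| Torus of fixed dimension $m\ge3$ | $N$ | $N^{2/m}$ | $N\kappa$ | $N+\kappa N^{2/m}$ |

## 5 An accelerated variant

By Corollary 1, a problem with condition number $\Theta/\tau$ costs about as much as visiting every index once. This makes SAG a suitable inner solver for a proximal-point scheme.

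We use the following result of Frostig, Ge, Kakade and Sidford [23]. Let $f$ be $\mu$-strongly convex, let $\lambda\ge2\mu$, and put $f_y:=f+\frac\lambda2\|\cdot-y\|^2$. Suppose a randomized oracle returns, for any $y$, a point $x$ with
$$\mathbb Ef_y(x)-\min f_y\le\frac14\Big(\frac{\mu}{2\lambda+\mu}\Big)^{3/2}\big(f_y(y)-\min f_y\big).\tag{5}$$
Then their accelerated approximate proximal point algorithm reduces the expected sub-optimality of $f$ by a factor $\epsilon\le1/2$ with $\mathcal O(\sqrt{\lambda/\mu}\log(1/\epsilon))$ oracle calls.

**Proposition 2.** *Suppose Assumptions 1 and 3 hold, $f$ is $\mu$-strongly convex with $\mu>0$, and $\pi,\mu,\mathcal L,\tau,t_{\rm hit}$ are known. For $\epsilon\le1/2$, this scheme with SAG as its oracle reaches expected sub-optimality $\epsilon\delta_0$ after an expected number*
$$\mathcal O\Big(\big(\Theta+\sqrt{\Theta\tau\kappa}\big)\log(\Theta\kappa)\log(1/\epsilon)\Big)$$
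*of steps of the chain. Each step evaluates at most one gradient, that of the current component.*

The proof is in Appendix C.

## 6 Lower bounds

Both lower bounds use the same family of reversible chains. Split $[N]$ into $k\ge2$ communities of size $n=N/k$. At each step, the chain $P_{k,\beta}$ jumps to a uniform element of $[N]$ with probability $\beta\in(0,1]$. Otherwise it jumps to a uniform element of its current community. Its stationary distribution is uniform, and
$$t_{\rm hit}=N+\frac{k(1-\beta)}\beta,\qquad \frac1{2\beta}\le\tau\le\Big\lceil\frac{\ln(2k-2)}\beta\Big\rceil.\tag{6}$$
Appendix D proves (6) and the two theorems below. The first shows that Theorem 1 is sharp for SAG.

**Theorem 2.** *Let $N\ge4$ be even, $\beta\in(0,1]$ and $\kappa\ge2$. On the chain $P_{2,\beta}$, there is a quadratic instance on $\mathbb R^2$, with condition number $\kappa$ and satisfying Assumptions 1–4, such that:*

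(a) *If $\alpha\ge4/(\tau\mathcal L)$, then $\sum_t\mathbb E\delta_t=\infty$.*

(b) *For every $\alpha>0$, a bound $\mathbb E\delta_t=\mathcal O(e^{-\rho t})$ with $\rho>0$ implies $\rho\le124/(t_{\rm hit}+\tau\kappa)$.*

The second theorem concerns *linear-span methods*. Such a method starts at $0$ and, at time $t$, evaluates $\nabla f_{I_t}$ at any finite number of points. Each query point, and the output, must lie in the span of the gradients obtained before it.

**Theorem 3.** *Let $\kappa\ge2k+1$. On the chain $P_{k,\beta}$, there is a strongly convex instance on $\ell_2$, with condition number $\kappa$ and satisfying Assumption 1, for which the output $\hat x$ of any linear-span method at time $T$ obeys*
$$\mathbb E\|\hat x-x^*\|^2\ge\exp\Big(-2-\frac{8\beta T}{\sqrt{k\kappa}}\Big)\|x^*\|^2.$$

When $\beta\le\min\{1/2,k/N\}$, equation (6) gives $\Theta\asymp k/\beta$ and $\tau=\mathcal O(\log(2k)/\beta)$. The time constant $\sqrt{k\kappa}/\beta$ is then
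$$\Omega\Big(\Theta+\sqrt{\Theta\tau\kappa/\log(2k)}\Big),$$
which matches Proposition 2 up to logarithmic factors. Both theorems are worst-case statements about this family. We do not claim optimality on each individual chain.

## Appendix A: Algorithm

### A.1 Proof of Lemma 1

**A series for $W$.** Let $\varepsilon_s(z,i):=P^s(z,i)/\pi_i-1\ge-1$. We have
$$\varepsilon_{s+1}(z,i)=\sum_jP(z,j)\varepsilon_s(j,i),\qquad \varepsilon_{s+r}(z,i)=\sum_j\pi_j\varepsilon_s(z,j)\varepsilon_r(j,i).$$
Thus $\max|\varepsilon_s|$ is nonincreasing and submultiplicative. By (3),
$$\sum_{s\ge\tau}\max|\varepsilon_s|\le\sum_{s\ge\tau}2^{-\lfloor s/\tau\rfloor}=\tau.\tag{7}$$

Fix $i$, and write $H_i:=H(\cdot,i)$, $W_i:=W(\cdot,i)$ and $\phi:=\sum_{s\ge1}\varepsilon_s(\cdot,i)$. Conditioning on the first step gives $P_iH_i=H_i-1$. With Kac's formula $H(i,i)=1/\pi_i$, this becomes $PH_i=H_i+\varepsilon_1(\cdot,i)$. We also have $P\phi=\phi-\varepsilon_1(\cdot,i)$.

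Hence $H_i+\phi$ is harmonic, and therefore constant. Since $\phi$ has mean zero under $\pi$, the constant is $\sum_z\pi_zH(z,i)$. It follows that
$$W(z,i)=3\tau+\sum_{s\ge1}\varepsilon_s(z,i).\tag{8}$$

**(a)** By (7) and (8), $W(z,i)\ge3\tau-(\tau-1)-\tau\ge\tau$. The two identities hold because $\varepsilon_s$ has mean zero under $\pi$ in each argument.

**(b)** Applying (8) to $W(z,j)$ and using (a),
$$\sum_j\pi_jW(z,j)W(j,i)=9\tau^2+\sum_{s\ge1}\big(P^sW_i(z)-3\tau\big).$$
Since $PW_i=W_i-\varepsilon_1(\cdot,i)\le W_i+1$, we have $P^sW_i\le W_i+s$. Each term with $s<\tau$ is therefore at most $W_i(z)-\tau$, which is nonnegative.

For $s\ge\tau$, the term equals $\sum_j\pi_j\varepsilon_s(z,j)W(j,i)\le3\tau\max|\varepsilon_s|$. By (7), the total is at most
$$9\tau^2+\tau\big(W_i(z)-\tau\big)+3\tau^2=\tau W_i(z)+11\tau^2\le12\tau W_i(z).$$

**(c)** The bounds on $p_i$ follow from (4). By (a),
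$$\frac{\pi_i}{p_i}=\pi_iW(i,i)+\pi_iH(i,i)\le3\tau+1\le4\tau.$$
Finally, $w_i=p_iW_i\ge\tau p_i$ and $w_i=1-p_iH_i\le1-p_i$.

**(d)** We compute $P_iw_i=1-P(\cdot,i)-p_i(H_i-1)=w_i+p_i-P(\cdot,i)$.

**(e)** By (d) and induction, $0\le P_i^sw_i\le w_i+sp_i$. By (c), this is at most $2w_i$ when $s\le\tau$. Thus $3w_i\le\omega_i\le5w_i$. Also, by (3) and (a),
$$P_i^\tau w_i\le P^\tau w_i\le\tfrac32\cdot3\tau p_i\le5\tau p_i.$$
The sum defining $\omega_i$ telescopes, giving
$$P_i\omega_i-\omega_i=5p_i-5P(\cdot,i)+\frac{w_i-P_i^\tau w_i}\tau\ge\frac{w_i}\tau-5P(\cdot,i).\qquad∎$$

### A.2 Lazy reversible chains

We recall the standard argument for $\tau\le\lceil2t_{\rm hit}\rceil$. For a lazy reversible chain, the spectral decomposition shows that the matrix $\varepsilon_s$ is positive semidefinite and that its diagonal is nonincreasing in $s$. By (4) and (8), $\sum_{s\ge1}\varepsilon_s(i,i)\le t_{\rm hit}$. Hence $\max|\varepsilon_s|=\max_i\varepsilon_s(i,i)\le t_{\rm hit}/s$.

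## Appendix B: Theory

### B.1 Preliminary inequalities

Fix $t$. Write $z:=I_t$, $J:=I_{t+1}$, $v:=v_t$, and
$$\Delta_i:=g_i^{t+1}-h_i^t,\qquad \eta_i:=\|g_i^{t+1}-g_i^t\|,\qquad D':=\sum_ip_iq_ie_i,\qquad D'':=\sum_iw_ic_i.$$
Then $b_i=\|\Delta_i\|$, $|a_i-b_i|\le\eta_i$ and $D_t=D'+D''$. The update (2) gives
$$v_{t+1}=v-\alpha\Delta_J,\qquad u_i^{t+1}=e_i\mathbf 1_{J\ne i},\qquad g_i^{t+1}-h_i^{t+1}=\Delta_i\mathbf 1_{J\ne i}.\tag{9}$$
Lemma 1(d) reads
$$\mathbb E_t\big[w_i(J)\mathbf 1_{J\ne i}\big]=w_i+p_i-q_i.\tag{10}$$

The function $f_i-\ell_i^t$ is nonnegative, convex and $L_i$-smooth. The standard inequalities for such functions [24, Theorem 2.1.5] give
$$a_i^2\le2L_iu_i,\qquad b_i^2\le2L_ie_i,\qquad \eta_i^2\le L_ic_i,\tag{11}$$
$$e_i-\langle v,\Delta_i\rangle\le u_i\le e_i+\|v\|b_i+\tfrac12L_i\|v\|^2.\tag{12}$$

For $y\in\mathbb R^N$, define the norm $|y|^2:=\sum_iw_i\frac{p_i}{\pi_i}y_i^2$, so that $Y_t=|b|^2$. From (11), $L_i\le\mathcal L\pi_i$ and Lemma 1(c),
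$$|a|^2\le2\mathcal LU_t,\qquad |\eta|^2\le\frac{\mathcal LD''}{3\tau},\qquad b_i^2\le2\mathcal L\pi_ie_i\le8\tau\mathcal Lp_ie_i.\tag{13}$$

We also need three bounds for nonnegative vectors $y,y'$:
$$\sum_iw_iy_i\le\sqrt{3\tau}\,|y|,\qquad \sum_{j,i}w_jw_i(j)y_jy_i'\le6\tau|y||y'|,\qquad \sum_{j,i}p_jw_i(j)y_jy_i\le3|y|^2.\tag{14}$$
To prove them, put $G(j,i):=\pi_iW(j,i)$ and $\hat y_i:=p_iy_i/\pi_i$. Then $w_i(j)y_i=G(j,i)\hat y_i$ and $|y|^2=\sum_iG(z,i)\hat y_i^2$. By Lemma 1(a) and (b), the rows of $G$ sum to $3\tau$, and
$$\pi G=3\tau\pi,\qquad G(z,i)\ge\tau\pi_i,\qquad G^2\le12\tau G\ \text{ entrywise}.$$
The first bound in (14) is Cauchy–Schwarz. For the second, Cauchy–Schwarz gives
$$\sum_{j,i}G(z,j)G(j,i)\hat y_j\hat y_i'\le\big(3\tau|y|^2\big)^{1/2}\big(12\tau|y'|^2\big)^{1/2}.$$
For the third,
$$\sum_{j,i}\pi_jG(j,i)\hat y_j\hat y_i\le\sum_{j,i}\pi_jG(j,i)\frac{\hat y_j^2+\hat y_i^2}2=3\tau\sum_i\pi_i\hat y_i^2\le3|y|^2.$$

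### B.2 Proof of Lemma 2

By (9),
$$\begin{aligned}
A_{t+1}={}&K_t-\langle v,\Delta_J\rangle+\frac\alpha2b_J^2+\sum_{i\ne J}p_ie_i\\
&-\sum_{i\ne J}w_i(J)\langle v,\Delta_i\rangle+\alpha\sum_{i\ne J}w_i(J)\langle\Delta_J,\Delta_i\rangle.
\end{aligned}$$
Take conditional expectations. By (10), the total coefficient of $\langle v,\Delta_i\rangle$ is $-(w_i+p_i)$. By (13), $\frac\alpha2\mathbb E_tb_J^2\le4\chi D'$. The last sum contributes at most $\alpha X_t$. Therefore
$$\mathbb E_tA_{t+1}\le K_t+\sum_ip_i\big(e_i-\langle v,\Delta_i\rangle\big)-\sum_iw_i\langle v,\Delta_i\rangle-(1-4\chi)D'+\alpha X_t.$$
The first sum is at most $U_t$ by (12). In the second, $\langle v,\Delta_i\rangle=\langle v,g_i^t-h_i^t\rangle+c_i$. The right-hand side is thus at most $A_t-D''-(1-4\chi)D'+\alpha X_t$. ∎

### B.3 Proof of Lemma 3

**The functional $Q$.** By (9), $a_j^{t+1}=b_j\mathbf 1_{J\ne j}$ and $a_i^{t+1}\le b_i$. With (10) and (14),
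$$\mathbb E_tQ_{t+1}\le\sum_{j,i}(w_j+p_j-q_j)w_i(j)b_jb_i\le\sum_{j,i}w_jw_i(j)b_jb_i+3Y_t-X_t.$$
Next,
$$a_ja_i\ge(b_j-\eta_j)_+(b_i-\eta_i)_+\ge b_jb_i-\eta_jb_i-b_j\eta_i.$$
By (14), the remaining sum is therefore at most
$$Q_t+12\tau|\eta||b|\le Q_t+2Y_t+18\tau^2|\eta|^2.$$
By (13), $18\tau^2|\eta|^2\le6\tau\mathcal LD_t$, which proves the first claim.

**The functional $S$.** By (9) and Lemma 1(e),
$$\mathbb E_tS_{t+1}=\sum_i(P_i\omega_i)(z)\frac{p_i}{\pi_i}b_i^2\ge\sum_i\omega_i\frac{p_i}{\pi_i}b_i^2+\frac{Y_t}\tau-5\sum_iq_i\frac{p_i}{\pi_i}b_i^2.$$
The last term is at least $-10\mathcal LD'$ by (13). Since $b_i^2\ge a_i^2-2\eta_ib_i-\eta_i^2$ and $0\le\omega_i\le5w_i$, the first sum is at least
$$S_t-10|\eta||b|-5|\eta|^2\ge S_t-\frac{Y_t}{2\tau}-55\tau|\eta|^2\ge S_t-\frac{Y_t}{2\tau}-19\mathcal LD''.$$
Adding these bounds proves the second claim. ∎

### B.4 Proof of Proposition 1

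By (14) and Young's inequality,
$$\Big|\sum_iw_i\langle v,g_i^t-h_i^t\rangle\Big|\le\|v\|\sqrt{3\tau}\,|a|\le\tfrac12K_t+3\alpha\tau|a|^2.$$
We also have $0\le Q_t\le6\tau|a|^2$ and $0\le S_t\le5|a|^2$. By (13), $\alpha\tau|a|^2\le2\chi U_t$. Hence
$$\tfrac12K_t+(1-106\chi)U_t\le\mathcal E_t\le\tfrac32K_t+(1+18\chi)U_t,$$
which gives the first claim.

When Lemmas 2 and 3 are combined, the terms in $X_t$ and $Y_t$ cancel. What remains is
$$\mathbb E_t\mathcal E_{t+1}\le\mathcal E_t-(1-4\chi-6\chi-190\chi)D_t\le\mathcal E_t-\tfrac12D_t.\qquad∎$$

### B.5 Proof of Lemma 4

The affine function $\ell^t:=\sum_i\ell_i^t$ lies below $f$ and has slope $-v/\alpha$. Since $p_i\ge1/\Theta$, we have $\sum_ie_i\le\Theta E_t$ and $\sum_iq_ie_i\le\Theta D_t$.

**The functional $R$.** Expanding the square,
$$R_{t+1}=R_t-K_t+\ell^t(x^*)-\ell^t(x_{t+1})\le R_t-\delta_{t+1}+\sum_ie_i.$$

**The functional $M$.** We have $M_t=\ell^t(x_t)-f(x^*)$. The move lowers this value by $2K_t$, and the refresh raises it by $e_J$. So $\mathbb E_tM_{t+1}=M_t-2K_t+\sum_iq_ie_i$.

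**The functional $F$.** By (9) and (10),
$$\mathbb E_tF_{t+1}=F_t-\sum_iw_i(u_i-e_i)+E_t-\sum_iq_ie_i.$$
By (11), (12) and Young's inequality,
$$w_i(u_i-e_i)\le\frac12p_ie_i+\Big(\frac{w_i^2}{p_i}+\frac{w_i}2\Big)L_i\|v\|^2.$$
The bracket equals $W(z,i)(w_i+p_i/2)$, which is at most $W(z,i)$ by Lemma 1(c). By Lemma 1(a), $\sum_iW(z,i)L_i\le3\tau\mathcal L$. Therefore $\sum_iw_i(u_i-e_i)\le\frac12E_t+6\chi K_t$. ∎

### B.6 Proof of Theorem 1 and Corollary 1

Let $V_t:=R_t/\Theta+M_t-4F_t+10\Theta\mathcal E_t$. Since $0\le F_t\le\sum_iu_i\le\Theta U_t$, we have
$$\delta_t-5\Theta U_t\le M_t-4F_t\le\delta_t.$$
Proposition 1 then gives
$$\delta_t\le V_t\le\frac{R_t}\Theta+\delta_t+15\Theta(K_t+U_t).\tag{15}$$
In particular, $V_0\le C_0$.

Combine Proposition 1 with Lemma 4. The coefficient of $\Theta D_t$ is $1+4-5=0$, that of $E_t$ is $1-2=-1$, and that of $K_t$ is $-2+24\chi\le-1$. Hence
$$\mathbb E_tV_{t+1}\le V_t-\Big(\frac{\delta_{t+1}}\Theta+E_t+K_t\Big).\tag{16}$$
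Summing over $t$ gives $\sum_{t=1}^T\mathbb E\delta_t\le\Theta C_0$. Jensen's inequality proves the first claim.

Now let $\mu>0$. Assumption 2 gives $R_{t+1}\le\delta_{t+1}/(\alpha\mu)$. By (9) and (13),
$$U_{t+1}\le E_t,\qquad K_{t+1}\le2K_t+\alpha b_J^2\le2K_t+8\chi E_t.$$
Applying (15) at time $t+1$,
$$\mathbb E_tV_{t+1}\le\Big(\frac1{\alpha\mu}+\Theta\Big)\frac{\delta_{t+1}}\Theta+30\Theta(E_t+K_t)\le\frac1\rho\Big(\frac{\delta_{t+1}}\Theta+E_t+K_t\Big).$$
Together with (16), this yields $(1+\rho)\mathbb E_tV_{t+1}\le V_t$. Iterating and using (15) proves the theorem.

For the corollary, $f$ is smooth with constant $\sum_iL_i\le\mathcal L$, so $\kappa\ge1$. Thus
$$1/\rho=30t_{\rm hit}+90\tau+400\tau\kappa\le30t_{\rm hit}+490\tau\kappa.$$
With tangent planes at $x_0$, we have $U_0=0$ and $K_0=\frac\alpha2\|\nabla f(x_0)\|^2\le\alpha\mathcal L\delta_0$. Also $R_0/\Theta\le400\tau\kappa\delta_0/\Theta\le134\kappa\delta_0$. These bounds give $C_0\le(135\kappa+\Theta)\delta_0$. ∎

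## Appendix C: An accelerated variant

### C.1 Proof of Proposition 2

Take $\lambda:=\max\{2\mu,\tau\mathcal L/\Theta\}$, so that $\lambda/\mu\le2\kappa$. Split $f_y$ into the components $f_i+\frac{\lambda\pi_i}2\|\cdot-y\|^2$. This problem has condition number
$$\frac{\mathcal L+\lambda}{\mu+\lambda}\le\min\Big\{\kappa,\ 1+\frac\Theta\tau\Big\}.$$

The oracle first holds the iterate at $y$ and records gradients until every index has been visited. By Markov's inequality, from any state, a given index is visited within $\lceil2t_{\rm hit}\rceil$ steps with probability at least $1/2$. A union bound shows that this phase takes $\mathcal O(t_{\rm hit}\log(2N))=\mathcal O(\Theta\log\Theta)$ steps in expectation.

The oracle then runs SAG from $y$. Corollary 1 applies by the strong Markov property, because it allows any initial state. Here $1/\rho=\mathcal O(\Theta)$, and $C_0$ is at most $135\kappa+\Theta$ times the initial gap. So $\mathcal O(\Theta\log(\Theta\kappa))$ iterations achieve (5).

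Multiplying by the number of calls, and using $\Theta\sqrt{\lambda/\mu}=\mathcal O(\Theta+\sqrt{\Theta\tau\kappa})$, proves the proposition. ∎

## Appendix D: Lower bounds

### D.1 Proof of (6)

Write $z\sim i$ when $z$ and $i$ are in the same community. For $s\ge1$,
$$\varepsilon_s(z,i)=(1-\beta)^s\big(k\mathbf 1_{z\sim i}-1\big).$$
Hence $\max|\varepsilon_s|=(k-1)(1-\beta)^s$. The bounds on $\tau$ follow from $1-\beta s\le(1-\beta)^s\le e^{-\beta s}$.

By (4), $H(z,i)-H(i,i)=W(i,i)-W(z,i)$. By (8), this is $0$ if $z\sim i$ and $k(1-\beta)/\beta$ otherwise. Finally, $H(i,i)=N$. ∎

### D.2 Proof of Theorem 2

**The instance.** Let $\mathcal A$ be one of the two communities, so $|\mathcal A|=n=N/2$. Put $\lambda:=\kappa\mu/2\ge\mu$ and
$$f_i(x):=\frac1{2n}\big(\lambda x(1)^2+\mu x(2)^2\big)\ \text{ for } i\in\mathcal A,\qquad f_i:=0\ \text{ otherwise}.$$
With $L_i=\lambda/n$, we have $\mathcal L=2\lambda=\kappa\mu$. Start from $x_0=(1,1)$, $h^0=0$ and $I_0\in\mathcal A$. By (6), $1/(2\beta)\le\tau\le2/\beta$.

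Let $0=t_0<t_1<\cdots$ be the times at which the chain is in $\mathcal A$, and put $\sigma_j:=t_{j+1}-t_j$. The chain changes community with probability $\beta/2$ at each step. So $\sigma_j=1$ with probability $1-\beta/2$, and otherwise $\sigma_j$ is one plus a geometric variable of mean $2/\beta$. Hence
$$\mathbb E\sigma_j=2,\qquad \mathbb E\sigma_j^2=2+4/\beta.$$
The index $I_{t_{j+1}}$ is uniform on $\mathcal A$. This index and $\sigma_j$ are independent of each other and of the history up to $t_j$.

Fix a coordinate with curvature $\nu\in\{\lambda,\mu\}$, and set $\gamma:=\alpha\nu$. Let $y_j$ be this coordinate of $x_{t_j}$. For $i\in\mathcal A$, write the same coordinate of $h_i^{t_j}$ as $\nu\phi_i/n$. Let $m_j$ and $s_j$ be the averages of $\phi_i$ and $\phi_i^2$ over $\mathcal A$. With $\phi$ denoting the entry that is replaced next,
$$y_{j+1}=y_j-\gamma\sigma_jm_j,\qquad m_{j+1}=m_j+\frac{y_{j+1}-\phi}n,\qquad s_{j+1}=s_j+\frac{y_{j+1}^2-\phi^2}n.\tag{17}$$

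**(a)** Take $\nu=\lambda$, and define $Z_j:=nm_j^2+s_j-2y_jm_j$. Substituting (17) gives
$$Z_{j+1}=Z_j+2m_j(y_j-\phi).$$
The conditional mean of $\phi$ is $m_j$. Hence $\Psi_j:=y_j^2+2\gamma Z_j$ satisfies
$$\mathbb E\Psi_{j+1}=\mathbb E\Psi_j+\gamma\big(\gamma\,\mathbb E\sigma_j^2-4\big)\mathbb Em_j^2,\qquad \Psi_0=1.$$
If $\alpha\ge4/(\tau\mathcal L)$, then $\gamma\ge2/\tau\ge\beta$, so $\mathbb E\Psi_j\ge1$ for every $j$.

Suppose that $\sum_t\mathbb E\delta_t<\infty$. Then $\sum_j\mathbb Ey_j^2<\infty$. By (17),
$$\mathbb Es_{j+1}=(1-1/n)\,\mathbb Es_j+\mathbb Ey_{j+1}^2/n,$$
so $\mathbb Es_j\to0$. Since $m_j^2\le s_j$, we get $\mathbb E\Psi_j\to0$, a contradiction.

**(b)** Suppose $\mathbb E\delta_t=\mathcal O(e^{-\rho t})$. By (a), $\alpha\mu<4/(\tau\kappa)$. Take $\nu=\mu$. Since $t_j\ge j$,
$$(\mathbb Ey_j)^2\le\sum_{t\ge j}\mathbb E\|x_t\|^2=\mathcal O(e^{-\rho j}).$$
Taking means in (17) and eliminating $\mathbb Em_j$ shows that $\mathbb Ey_j$ solves a second-order recurrence, with $\mathbb Ey_0=\mathbb Ey_1=1$ and characteristic polynomial
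$$r^2-\Big(2-\frac{1+2\gamma}n\Big)r+1-\frac1n.$$
Its roots satisfy $r_1r_2=1-1/n$ and $(1-r_1)(1-r_2)=2\gamma/n$. The initial ratio $1$ is not a root, so both roots occur in the solution. Therefore $\max(|r_1|,|r_2|)\le e^{-\rho/2}$.

The product of the roots now gives $\rho\le-\ln(1-1/n)\le4/N\le1$. Moreover,
$$\frac1{2\gamma}=\frac{r_1}{1-r_1}+\frac1{1-r_2}\le\frac{1+e^{-\rho/2}}{1-e^{-\rho/2}}\le\frac5\rho,$$
where the last step uses $\rho\le1$. Thus $\rho\le10\alpha\mu\le40/(\tau\kappa)$. By (6), $t_{\rm hit}\le N+4\tau$, and so
$$t_{\rm hit}+\tau\kappa\le N+3\tau\kappa\le124/\rho.\qquad∎$$

### D.3 Proof of Theorem 3

We divide Nesterov's hard function [24] between two communities $\mathcal A$ and $\mathcal B$, as is done for two machines in [25]. Use the convention $x(0):=1$, and let
$$\psi_{\mathcal A}(x):=\frac12\sum_{j\ge0\text{ even}}\big(x(j+1)-x(j)\big)^2,\qquad \psi_{\mathcal B}(x):=\frac12\sum_{j\ge1\text{ odd}}\big(x(j+1)-x(j)\big)^2.$$
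Both functions are convex and $2$-smooth. Put $\nu:=\mu(\kappa-1)/(2k)$ and
$$f_i(x):=\frac\mu{2N}\|x\|^2+\frac\nu n\big(\psi_{\mathcal A}(x)\mathbf 1_{i\in\mathcal A}+\psi_{\mathcal B}(x)\mathbf 1_{i\in\mathcal B}\big).$$
Then $f$ is $\mu$-strongly convex, and $\mathcal L=\mu+2k\nu=\kappa\mu$.

The optimality conditions give $x^*(j)=e^{-\zeta j}$, where $\zeta>0$ solves $2\cosh\zeta-2=\mu/\nu$. Hence
$$\zeta\le\sqrt{\frac{2k}{\kappa-1}}\le\min\Big\{1,\ 2\sqrt{\frac k\kappa}\Big\}.$$

Suppose all gradients obtained so far are supported on the first $j$ coordinates. A query can reveal coordinate $j+1$ only if the chain is in $\mathcal A$ and $j$ is even, or the chain is in $\mathcal B$ and $j$ is odd. Each uninterrupted stay in one of these communities therefore reveals at most one coordinate.

Every such stay, other than one beginning at time $0$, starts with a uniform jump into $\mathcal A\cup\mathcal B$. These jumps have probability $2\beta/k$ per step. So the number $\Gamma$ of coordinates revealed by time $T$ satisfies $\mathbb E\Gamma\le1+2\beta T/k$.

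Since $\|\hat x-x^*\|^2\ge e^{-2\zeta\Gamma}\|x^*\|^2$, Jensen's inequality gives
$$\mathbb E\|\hat x-x^*\|^2\ge e^{-2\zeta(1+2\beta T/k)}\|x^*\|^2\ge\exp\Big(-2-\frac{8\beta T}{\sqrt{k\kappa}}\Big)\|x^*\|^2.\qquad∎$$
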